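# Small Sufficient Partitions for Stochastic Programs with Simple Recourse and a Convex First Stage: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the theorem of Song and Luedtke that the scenarios of a two-stage stochastic linear program with simple recourse can be aggregated into a small number of components without changing the optimal value. We give a short primal proof that applies Helly's theorem once and uses no linear programming theory. For any convex first-stage set of dimension $r$, finitely many scenarios of $m_2$ rows each, and a finite optimal value, it gives a partition with at most $r+m_2+1$ components. This includes the original bound and confirms the extension to convex sets that Song and Luedtke anticipated. In the polyhedral case, a separate short argument recovers their construction from an arbitrary optimal extreme point of the dual. We also derive their optimality test from a single identity, and show that its necessity direction needs an additional hypothesis.

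## 1 Introduction

We study how far the scenarios of a two-stage stochastic program can be aggregated without loss. Given a finite scenario set $N$ and a set $X\subseteq\mathbb{R}^{n_1}$, the problem is

$$z^*=\inf_{x\in X} z(x),\qquad z(x):=c^\top x+\sum_{k\in N}f_k(x), \tag{1}$$

where

$$f_k(x):=\min_{y\in\mathbb{R}^{n_2}_+}\{d^\top y\mid Wy\ge h^k-T^kx\}. \tag{2}$$

Here $T^k\in\mathbb{R}^{m_2\times n_1}$ and $h^k\in\mathbb{R}^{m_2}$ vary with the scenario, while $W$ and $d$ do not (*fixed recourse*). An infeasible minimization has value $+\infty$. Throughout, (1) is assumed feasible and bounded, so $z^*$ is finite. As in [11], *simple recourse* means that $n_2=1$, $d=1$, and $W=e$, the column of ones.

Adding up the constraints of the scenarios in a set $P\subseteq N$ gives the aggregated cost

$$\bar f_P(x):=\min_{y\in\mathbb{R}^{n_2}_+}\Big\{d^\top y\ \Big|\ Wy\ge\sum_{k\in P}(h^k-T^kx)\Big\}.$$

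The *master problem* of a partition $\mathcal N$ of $N$ is

$$z_{\mathcal N}=\inf_{x\in X}\ c^\top x+\sum_{P\in\mathcal N}\bar f_P(x). \tag{3}$$

Summing feasible solutions of (2) shows that $\bar f_P\le\sum_{k\in P}f_k$, and hence $z_{\mathcal N}\le z^*$.

**Definition 1** ([11]) *We call $\mathcal N$* completely sufficient *when $z_{\mathcal N}=z^*$.*

The main structural theorem of Song and Luedtke [11, Proposition 4] concerns simple recourse with $X=\{x\in\mathbb{R}^{n_1}_+\mid Ax=b\}$ and $A\in\mathbb{R}^{m_1\times n_1}$. From an optimal extreme point of the dual of the extensive formulation, they obtain a completely sufficient partition with at most $n_1-m_1+m_2+1$ components, however large $N$ is. They expect a similar result for convex $X$ under technical assumptions. We prove the bound by a primal argument that needs only the convexity of $X$.

The partition-based method of [11] builds on Bienstock and Zuckerberg [2] and Espinoza and Moreno [4]. Van Ackooij, de Oliveira and Song [12] combine it with level decomposition. As we recall it, that paper also extends the bound to general fixed recourse with polyhedral $X$, and we claim no novelty for that extension. Ramírez-Pico and Moreno [9] and Forcier and Leclère [5] treat general distributions, and give conditions under which aggregation is exact at a given first-stage point.

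Our proof combines two known ideas. One is to apply Helly's theorem to the constraints of a convex program together with a sublevel set of its objective. See Levin [6] and Calafiore [3], and Qi and Yang [7] for a recent use in two-stage distributionally robust optimization. The other is the count of *critical scenarios* in a Benders master problem, due to Ruszczyński and Świętanowski [10]. Our contribution is to observe that together they produce a completely sufficient partition directly. We know of no earlier proof along these lines.

Section 2 contains this proof and can be read on its own. Section 3 treats the statements that involve dual solutions: the extreme point form of the theorem, general fixed recourse, and the optimality test [11, Theorem 1]. No result of [11] is used in any proof.

## 2 A primal proof of the small partition property for simple recourse

Our only tool is Helly's theorem. We include Radon's classical proof [8] to make the section self-contained.

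**Lemma 1** (Helly) *If finitely many convex subsets of a $q$-dimensional real affine space have no common point, then some $q+1$ or fewer of them have no common point.*

*Proof:* Let $C_1,\dots,C_s$ be a minimal subfamily with no common point, and suppose $s\ge q+2$. Choose $p_j\in\bigcap_{i\ne j}C_i$. There is $\alpha\ne0$ with $\sum_j\alpha_jp_j=0$ and $\sum_j\alpha_j=0$, so the convex hulls of $\{p_j\mid\alpha_j>0\}$ and $\{p_j\mid\alpha_j<0\}$ share a point. Each $C_i$ contains one of these two hulls, and hence that point, a contradiction. □

Let $\ell^k_0(x):=0$ and $\ell^k_i(x):=h^k_i-T^k_ix$ for $i=1,\dots,m_2$. Under simple recourse, the definitions read

$$f_k(x)=\max_{0\le i\le m_2}\ell^k_i(x),\qquad \bar f_P(x)=\max_{0\le i\le m_2}\ \sum_{k\in P}\ell^k_i(x). \tag{4}$$

The idea is that all but a few scenarios need only one of their affine pieces to certify the value $z^*$, and scenarios that need the same piece can be aggregated.

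**Theorem 1** *Suppose that (1) has simple recourse, $z^*$ is finite, and $X$ is convex of dimension $r$. Then there is a completely sufficient partition consisting of at most $r$ singletons and at most $m_2+1$ other components.*

*Proof:* In the space $\operatorname{aff}(X)\times\mathbb{R}^{N}$, of dimension $r+|N|$, consider the convex set

$$C:=\Big\{(x,\theta)\ \Big|\ x\in X,\ c^\top x+\sum_{k\in N}\theta_k<z^*\Big\}$$

and the half-spaces, or *cuts*, $\theta_k\ge\ell^k_i(x)$ for $k\in N$ and $0\le i\le m_2$. By the definition of $z^*$, these sets have no common point. Using Lemma 1, select at most $r+|N|+1$ of them that have no common point.

A point with $x\in X$ and all $\theta_k$ large satisfies every cut, so $C$ is selected. Each scenario $k$ has a selected cut, since otherwise we could lower $\theta_k$ from such a point until we entered $C$. This accounts for $|N|+1$ selected sets, so at most $r$ scenarios have more than one selected cut. Call these scenarios *critical*. Let $P_i$ be the set of scenarios whose only selected cut has index $i$. Let $\mathcal N$ consist of the critical scenarios, as singletons, and the nonempty sets among $P_0,\dots,P_{m_2}$.

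Given $x\in X$, put $\theta_k=f_k(x)$ for critical $k$, and $\theta_k=\ell^k_i(x)$ for $k\in P_i$. Then $(x,\theta)$ satisfies all selected cuts, so it lies outside $C$. Together with (4), this gives

$$z^*\ \le\ c^\top x+\sum_{k\in N}\theta_k\ \le\ c^\top x+\sum_{P\in\mathcal N}\bar f_P(x). \tag{5}$$

Hence $z_{\mathcal N}\ge z^*$, and $\mathcal N$ is completely sufficient. □

In the setting of [11], the dual region is assumed to have an extreme point. This forces $A$ to have rank $m_1$, since otherwise that region contains a line. Thus $r\le n_1-m_1$, and Theorem 1 gives the bound $n_1-m_1+m_2+1$.

The next example shows that convexity cannot be dropped. Let $X=\{p_k\}_{k\in N}$ be the vertex set of a convex polygon, and take $c=0$ and $m_2=1$. Choose affine functions with $\ell^k_1(p_k)=1$ and $\ell^k_1(p_j)<0$ for $j\ne k$, so that $z^*=1$. If $k$ shares its component with another scenario, the master objective at $p_k$ is less than $1$. All $|N|$ components are therefore needed, although $X$ lies in the plane.

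### 2.1 Relationship to the dual proof and to critical scenarios

The proof in [11] uses strong duality and an optimal extreme point of the dual. It divides the scenarios into four classes, tabulates the binding constraints of each, and bounds the supports of the fractional multipliers. A separate proposition then identifies the dual of the master problem with a restriction of the full dual.

The proof above replaces these steps by one pigeonhole count and inequality (5). It never chooses an optimal solution or a multiplier. For this reason it needs no closedness of $X$, no attainment of $z^*$, and no constraint qualification.

Song and Luedtke note the analogy with the critical scenarios of [10], but set it aside because their master problem is not a Benders master problem [11, Section 2.5]. Inequality (5) supplies the link: the partition-based master problem is at least as strong as the Benders master problem formed from the selected cuts.

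## 3 Partitions described by dual solutions

In this section we allow any fixed recourse. Define

$$\Lambda:=\{\lambda\in\mathbb{R}^{m_2}_+\mid W^\top\lambda\le d\},\qquad \ell^k_\lambda(x):=(h^k-T^kx)^\top\lambda .$$

Since (1) is feasible and bounded, $\Lambda$ is nonempty. Linear programming duality gives

$$f_k(x)=\sup_{\lambda\in\Lambda}\ell^k_\lambda(x),\qquad \bar f_P(x)=\sup_{\lambda\in\Lambda}\sum_{k\in P}\ell^k_\lambda(x), \tag{6}$$

and each supremum is attained when finite. Let $E$ be the set of extreme points of $\Lambda$. Under simple recourse, $\Lambda$ is a simplex and $E=\{\mathbf 0,e^1,\dots,e^{m_2}\}$, where the $e^i$ are the unit vectors.

### 3.1 The partition given by an optimal extreme point

Proposition 4 of [11] also says that a small partition can be read from *every* optimal extreme point of the dual. We prove this form independently of Theorem 1. In place of the table of binding constraints we use one linear dependence, a classical device from proofs of the Shapley–Folkman lemma (see [1]).

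For $X=\{x\in\mathbb{R}^{n_1}_+\mid Ax=b\}$, the dual of the extensive formulation of (1) is

$$z^*=\max\Big\{b^\top\pi+\sum_{k\in N}(h^k)^\top\lambda^k\ \Big|\ A^\top\pi+\sum_{k\in N}(T^k)^\top\lambda^k\le c,\ \ \lambda^k\in\Lambda\ \ \forall k\in N\Big\}. \tag{7}$$

**Theorem 2** *For this $X$, let $(\hat\pi,\hat\lambda)$ be an optimal extreme point of (7), and let $K:=\{k\in N\mid\hat\lambda^k\notin E\}$. Then $|K|\le n_1-m_1$. Moreover, the partition $\mathcal N$ that keeps the scenarios of $K$ as singletons and groups the others by the value of $\hat\lambda^k$ is completely sufficient.*

*Proof:* For $k\in K$, choose $v^k\ne0$ with $\hat\lambda^k\pm v^k\in\Lambda$. If $m_1+|K|>n_1$, the $n_1$ equations

$$A^\top u+\sum_{k\in K}t_k(T^k)^\top v^k=0$$

have a solution $(u,t)\neq0$, which we scale so that all $|t_k|\le1$. Then $(\hat\pi,\hat\lambda)$ remains feasible when moved by $\pm(u,(t_kv^k)_{k\in K})$, contradicting extremality.

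Since $\hat\lambda^k$ is constant on each component, (6) and (7) give, for all $x\in X$,

$$c^\top x+\sum_{P\in\mathcal N}\bar f_P(x)\ \ge\ c^\top x+\sum_{k\in N}(h^k-T^kx)^\top\hat\lambda^k\ \ge\ b^\top\hat\pi+\sum_{k\in N}(h^k)^\top\hat\lambda^k=z^*.\qquad\square$$

Under simple recourse, $K$ is the set called $K_3$ in [11], and Theorem 2 is exactly Proposition 4 of that paper. The idea of grouping by equal multipliers comes from [2, 11].

### 3.2 General fixed recourse with a convex first-stage set

The proof of Theorem 1 extends to any fixed recourse, even if some $x\in X$ have an infeasible second stage.

**Proposition 1** *If $X$ is convex of dimension $r$ and $z^*$ is finite, there is a completely sufficient partition with at most $r+|E|$ components.*

*Proof:* Write $\Lambda=\operatorname{conv}(E)+\operatorname{cone}(R)$ with $R$ finite. By (6), $\theta_k\ge f_k(x)$ holds exactly when $(x,\theta)$ satisfies the optimality cuts $\theta_k\ge\ell^k_\lambda(x)$, $\lambda\in E$, and the feasibility cuts $0\ge\ell^k_\mu(x)$, $\mu\in R$. Apply Lemma 1 to $C$ and these cuts.

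Arguing as before, from an $x$ that is feasible for (1), we find that the selection contains $C$ and an optimality cut of every scenario. So at most $r$ scenarios are critical. Each other scenario has just one selected cut, which is an optimality cut. Keep the critical scenarios as singletons, and group the others by the $\lambda\in E$ of their cut.

Let $x\in X$ have a finite master objective. Put $\theta_k=f_k(x)<\infty$ for critical $k$, and $\theta_k=\ell^k_\lambda(x)$ for $k$ in the group of $\lambda$. All selected cuts hold at $(x,\theta)$, so (5) follows, with (6) in place of (4). □

### 3.3 A test for complete sufficiency

Now let $X$ be arbitrary. Call $\hat x$ *consistent* with $\mathcal N$ if, for each $P\in\mathcal N$, a single $\lambda\in\Lambda$ satisfies $\ell^k_\lambda(\hat x)=f_k(\hat x)$ for all $k\in P$. Theorem 1 of [11] states that, for a given optimal solution $\hat x$ of (3), consistency is equivalent to $z_{\mathcal N}=z^*$.

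Read literally, the necessity of consistency is false. Take simple recourse with $X=\mathbb{R}_+$, $c=0$, and

$$f_1(x)=\max\{0,x-1\},\qquad f_2(x)=\max\{0,1-x\}.$$

For $\mathcal N=\{\{1,2\}\}$, the master objective is identically zero. Hence $z_{\mathcal N}=z^*=0$, and $\hat x=0$ is optimal for (3). However, the unique optimal multipliers of the two scenarios at $\hat x$ are $0$ and $1$.

The missing hypothesis is that $\hat x$ also solves (1). With it, the argument of [11] reduces to one identity.

**Proposition 2** *An optimal solution $\hat x$ of (3) is consistent with $\mathcal N$ if and only if $z_{\mathcal N}=z^*$ and $\hat x$ is optimal for (1). In particular, if (1) has an optimal solution, then $\mathcal N$ is completely sufficient if and only if some optimal solution of (3) is consistent with it.*

*Proof:* Both sides of the first equivalence imply that every $f_k(\hat x)$ is finite, so assume this. By (6),

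$$z(\hat x)-z_{\mathcal N}=\sum_{P\in\mathcal N}\ \min_{\lambda\in\Lambda}\ \sum_{k\in P}\big[f_k(\hat x)-\ell^k_\lambda(\hat x)\big].$$

Every bracket is nonnegative, so the right side vanishes exactly when $\hat x$ is consistent. Since $z_{\mathcal N}\le z^*\le z(\hat x)$, the left side vanishes exactly when $z_{\mathcal N}=z^*=z(\hat x)$. For the last claim, the master objective is at most $z$, so when $z_{\mathcal N}=z^*$ every optimal solution of (1) is optimal for (3). □

## 4 Concluding remarks

The small partition property comes from a dimension count. For a convex first-stage set of dimension $r$, at most $r+|N|$ cuts certify the optimal value. Every scenario must supply one of them, so at most $r$ scenarios supply more. The remaining scenarios can be aggregated according to the cut they supply.

Like the theorem of [11], these results do not bound the size of the partitions that an adaptive refinement algorithm encounters. A natural question is whether maintaining a small family of certifying cuts leads to a useful merging rule when $X$ is convex but not polyhedral.
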